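# Laplace Weights and the Optimal Size of Euler–Monte Carlo Networks for Parabolic Integro-Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baranek's Euler–Monte Carlo network approximates the solution of a partial integro-differential equation by storing the noise of an Euler scheme as trainable weights. We ask what these weights should be, and find that the Gaussian vectors should be replaced by symmetric Laplace vectors. For bounded measurable, time-independent coefficients, the fixed-step Euler scheme with Laplace increments converges in total variation with order one. There is no logarithmic loss, and the constant is polynomial in the dimension. Every other law of the increments has worst-case order at most $1/2$. Consequently, of order $\varepsilon^{-3}$ parameters suffice for accuracy $\varepsilon$, and no choice of weights improves this order. Initialization from any other law, the Gaussian included, requires at least order $\varepsilon^{-4}$.

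## 1. Introduction

Fix $T>0$ and a finite measure $\nu$ on $\mathcal Z=\mathbb R^d\setminus\{0\}$. On $[0,T]\times\mathbb R^d$ we study the partial integro-differential equation (PIDE)
$$
\begin{cases}
-\partial_tu=\frac12\Delta u+a(x)\cdot\nabla u+\displaystyle\int_{\mathcal Z}\big[u(t,x+c(x,z))-u-c(x,z)\cdot\nabla u\big]\nu(\mathrm dz)+b(x),\\[1mm]
u(T,x)=g(x).
\end{cases}\tag{1}
$$
Baranek [1] approximates $u$ on the whole domain by a residual network with $M$ branches and $N$ layers. A layer is an Euler step of length $h=T/N$ whose diffusive part is
$$
x\longmapsto x+\tanh\big(ha(x)+\sqrt h\,G\big).
$$
The vectors $G$ are stored, together with the jump marks and one shared sample for the compensator, and they are declared trainable. Drawing them from the Gaussian law, Baranek obtains weighted $L^2$ accuracy $\varepsilon$ with $C(1+d)^r\varepsilon^{-q}$ parameters, where $q\ge4$. The coefficients are assumed Lipschitz, and the squared Lipschitz constants of $a$ and $c$ may grow only logarithmically in $d$.

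Once the vectors $G$ are weights, nothing forces them to be Gaussian. Which weights are best, and how much can be gained by changing them? The answer involves the *symmetric Laplace law* $\pi_{\mathrm L}$. This is the law of a standard Gaussian vector multiplied by the square root of one independent standard exponential variable, so that
$$
\mathbb E\,e^{i\theta\cdot G}=\big(1+|\theta|^2/2\big)^{-1}.
$$
For coefficients that are only bounded and measurable, we prove the following.

1. With Laplace weights, the law of the state after $n$ layers is within $C/n$ in total variation of the law of the jump diffusion at time $nh$ (Theorem 3.6). The network reaches accuracy $\varepsilon$ with $C\varepsilon^{-3}$ parameters (Theorem 3.8). Both constants are polynomial in the dimension, the size of the coefficients and the jump intensity.
2. In the worst case, order $\varepsilon^{-3}$ is necessary, even for weights chosen with full knowledge of $u$ (Theorem 4.1).
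3. If independent weights with laws $\pi_N$ have worst-case bias $o(N^{-1/2})$, then $\pi_N$ converges weakly to $\pi_{\mathrm L}$ (Theorem 4.2). Every other fixed initialization law therefore needs at least order $\varepsilon^{-4}$ parameters (Corollary 4.3).

Networks that emulate Monte Carlo Euler schemes under Lipschitz assumptions were constructed in [11] and, for PIDEs, in [7]. Training the random variables of a Monte Carlo estimator was proposed in [4].

Our results also cover the ordinary Euler scheme, without activation or jumps. For smooth coefficients, order one for measurable test functions goes back to Bally and Talay [3]. For bounded measurable drift, the closest result is that of Bencheikh and Jourdain [5]. They obtain order $1/2$ in total variation, also for time-dependent drift, and order one up to a logarithm under an additional assumption on its divergence. See [8, 9, 12] for Hölder, unbounded and kinetic variants. These works use Gaussian increments, and Theorem 4.2 shows that Gaussian increments cannot pass order $1/2$ over all bounded drifts. Parametrix estimators [2] can avoid discretization bias, but they attach signed multiplicative weights to the paths and lie outside this architecture.

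Exponential times have appeared in simulation before. In [6, 10] the whole equation, drift included, is advanced over an exponential time. Zhang [15] applies drift increments of deterministic length at Poisson times, together with lattice noise, and proves a weak order below one for Hölder drift. Our scheme has a fixed number of steps and keeps the drift increment $ha(x)$; only the variance of the Gaussian is randomized. It rests on the identity $\mathbb E[(v-\frac h2\Delta v)(x+\sqrt hG)]=v(x)$, which also underlies Stein's method for the Laplace law [13]. To our knowledge, neither the first-order rate for arbitrary bounded measurable drift nor the resulting characterization of $\pi_{\mathrm L}$ was known.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The symbol $\|\cdot\|$ denotes the supremum norm of a bounded Borel function and the corresponding operator norm. For a difference of Markov kernels, this operator norm is the total variation norm, maximized over starting points. The activation $\sigma$ is either $\tanh$ or the identity, applied coordinatewise.

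Let $K\ge1$. We assume:

- **(A.1)** The drift $a:\mathbb R^d\to\mathbb R^d$ is Borel and $|a|\le K$.
- **(B.1)** The functions $b,g:\mathbb R^d\to\mathbb R$ are Borel and $|b|,|g|\le1$.
- **(C.1)** The coefficient $c:\mathbb R^d\times\mathcal Z\to\mathbb R^d$ is Borel and $|c|\le K$. Moreover, $\nu=\lambda\rho$ with $\rho$ a probability measure and $0<\lambda\le K$.
- **(F.1)** The measure $\mu_f=f(t,x)\,\mathrm dt\,\mathrm dx$ is a probability measure on $[0,T]\times\mathbb R^d$ with $\int(T-t)^{-2}\mathrm d\mu_f\le K$.

The first three conditions are in force throughout. The integrability condition in (F.1) accounts for the roughness of $g$; see Remark 3.9.

By $A\lesssim A'$ we mean $A\le C(dK)^pA'$, where $C$ depends only on $T$ and $p$ is an absolute constant. In Section 3, $O(\cdot)$ has the same meaning. In particular, $K$ may grow polynomially with $d$.

Put $I(x)=\int c(x,z)\nu(\mathrm dz)$ and $\beta=a-I$. Let $W$ be a Brownian motion and $\mu$ an independent Poisson random measure with intensity $\mathrm dt\,\nu(\mathrm dz)$. Consider
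$$
\mathrm dX_t=\beta(X_t)\,\mathrm dt+\mathrm dW_t+\int_{\mathcal Z}c(X_{t-},z)\,\mu(\mathrm dt,\mathrm dz).\tag{2}
$$
An equation with bounded Borel drift and additive Brownian noise has a unique strong solution [14]. Applying this between the finitely many jumps gives a Markov solution of (2). Denote its semigroup by $P_t$. We understand (1) in the Feynman–Kac sense:
$$
u(t,\cdot)=P_{T-t}g+\int_0^{T-t}P_sb\,\mathrm ds.\tag{3}
$$
The generator is $\frac12\Delta+B$, where
$$
Bv(x)=\beta(x)\cdot\nabla v(x)+\int_{\mathcal Z}\big[v(x+c(x,z))-v(x)\big]\nu(\mathrm dz).
$$

Set $\|v\|_{C^1}=\|v\|+\|\nabla v\|$, so that $\|Bv\|\lesssim\|v\|_{C^1}$. Let $\mathcal D$ consist of those $v\in C_b^1$ whose distributional Laplacian is bounded, with
$$
\|v\|_{\mathcal D}=\|v\|_{C^1}+\|\Delta v\|.
$$
We always use a Borel version of $\Delta v$ bounded by its essential supremum. For an operator, $\|\cdot\|_{C^1}$ and $\|\cdot\|_{\mathcal D}$ denote its norms from the bounded Borel functions into these spaces.

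Let $S_t$ be the Brownian semigroup. Differentiating its kernel gives $\|\nabla^iS_t\|\lesssim t^{-i/2}$ for $i\le5$. For $v\in\mathcal D$ we have $S_tv-S_sv=\frac12\int_s^tS_r\Delta v\,\mathrm dr$. Using this on $[0,s]$ and on $[s,1]$ gives, for $\|v\|_{\mathcal D}\le1$ and $0<s\le1$,
$$
\|v-S_sv\|\le s,\quad \|\nabla(v-S_sv)\|\lesssim\sqrt s,\quad \|\nabla^2S_sv\|\lesssim\log(e/s),\quad \|\nabla^3S_sv\|\lesssim s^{-1/2}.\tag{4}
$$

Section 3 proves the upper bounds, first for one trajectory and then for the network. Section 4 obtains the lower bounds from two families of test problems.

## 3. Approximation algorithm

In this section $h=T/N\le1$. In Sections 3.1 and 3.2 we allow $I$ to be replaced by an arbitrary Borel field $\widehat I$ with $|\widehat I|\le K^2$. The objects $\beta=a-\widehat I$, $B$ and $P_t$ then refer to that field. This will let us condition on the shared compensator sample.

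### 3.1. Estimates for the semigroup and its resolvent

**Lemma 3.1.** *For $t>0$,*
$$
P_t=S_t+\int_0^tP_{t-s}BS_s\,\mathrm ds=S_t+\int_0^tS_{t-s}BP_s\,\mathrm ds.\tag{5}
$$
*Moreover, $\|\nabla P_t\|\lesssim1+t^{-1/2}$ and $\|\partial_t^jP_t\|\lesssim1+t^{-j}$ for $j=1,2$.*

**Proof.** Itô's formula for $S_{t-s}\varphi(X_s)$ gives the first identity for $\varphi\in C_b^2$. Both sides integrate $\varphi$ against finite signed measures, so the identity extends to bounded Borel $\varphi$. Iteration yields
$$
P_t=\sum_{n\ge0}t^n\int_{\Sigma_n}S_{ts_0}BS_{ts_1}\cdots BS_{ts_n}\,\mathrm ds,\qquad \Sigma_n=\Big\{s_i\ge0:\ \sum_{i=0}^ns_i=1\Big\}.
$$
Since
$$
\int_{\Sigma_n}\prod_{i=0}^ns_i^{-1/2}\,\mathrm ds=\frac{\pi^{(n+1)/2}}{\Gamma((n+1)/2)},
$$
the iteration remainder tends to zero, and the series converges in $\|\cdot\|_{C^1}$ for every $t>0$. Regrouping its terms gives the second identity in (5).

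Choose $1\le\Lambda\lesssim1$ such that, for $t\le1$ and $j\le2$,
$$
\|(t\partial_t)^jS_t\|\le\Lambda,\qquad \|\nabla S_t\|+\|B(t\partial_t)^jS_t\|\le\Lambda t^{-1/2}.
$$
The $n$th term of the series and its first two derivatives under $t\partial_t$ have norm at most $C(2n+1)^2\Lambda(\Lambda\sqrt t)^n$, with $C$ absolute. Its gradient has norm at most $t^{-1/2}$ times this quantity. Summation proves the estimates for $t\le t_0=(2\Lambda)^{-2}$. For larger $t$, write $P_t=P_sP_{t-s}$ with $s$ near $t_0/2$, and use $\|P_{t-s}\|\le1$. ∎

A bounded Laplacian does not give a bounded Hessian, which explains the logarithm in (4). Averaging along the process removes it.

**Lemma 3.2.** *If $\|v\|_{\mathcal D}\le1$, then $\big\|P_t|\nabla^2S_sv|\big\|\lesssim1+t^{-1/4}$ for all $s,t>0$.*

**Proof.** By contractivity we may take $t\le1$. Put $w=S_sv$ and $\phi=w-S_tw$. These functions are smooth and $\|w\|_{\mathcal D}\le1$. Thus $\|\Delta\phi\|\le2$, and (4) gives $\|\nabla\phi\|\lesssim\sqrt t$. Apply $S_t$ to Bochner's identity
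$$
|\nabla^2\phi|^2=(\Delta\phi)^2+\tfrac12\Delta|\nabla\phi|^2-\operatorname{div}(\Delta\phi\,\nabla\phi),
$$
and move the outer derivatives onto the heat kernel. This gives $\|S_t|\nabla^2\phi|^2\|\lesssim1$. By Jensen's inequality and (4),
$$
\big\|S_t|\nabla^2w|\big\|\le\|\nabla^2S_tw\|+\big\|S_t|\nabla^2\phi|^2\big\|^{1/2}\lesssim\log(e/t)\lesssim t^{-1/4}.
$$
Writing $S_t=S_{t/2}S_{t/2}$, we obtain $\|BS_t|\nabla^2w|\|\lesssim t^{-3/4}$. This is integrable at zero, so the first identity in (5) finishes the proof. ∎

Define the resolvents
$$
R=\int_0^\infty e^{-r}S_{hr}\,\mathrm dr,\qquad U=\int_0^\infty e^{-r}P_{hr}\,\mathrm dr.
$$
If $G\sim\pi_{\mathrm L}$, then $R\varphi(x)=\mathbb E\varphi(x+\sqrt hG)$. The operator $R$ maps bounded functions into $\mathcal D$ and inverts $1-\frac h2\Delta$. The Laplace transform of the second identity in (5) is $U=R+hRBU$. Hence $U$ also maps into $\mathcal D$, and
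$$
\big(1-\tfrac h2\Delta\big)U\varphi=\varphi+hBU\varphi\quad\text{a.e.}\tag{6}
$$
The next lemma contains the usual nonsmooth-data estimates for the backward Euler method. We prove them to control their dependence on $d$ and $K$.

**Lemma 3.3.** *Let $V_k=h\sum_{j=1}^kU^j$. For $1\le k\le N$,*
$$
\|U^k-P_{kh}\|+\|U^k-U^{k-1}\|\lesssim\frac1k,\qquad \Big\|V_k-\int_0^{kh}P_s\,\mathrm ds\Big\|\lesssim h,\tag{7}
$$
$$
\|U^k\|_{C^1}+k\|U^{k+1}-U^k\|_{C^1}\lesssim(kh)^{-1/2},\qquad \|U^k\|_{\mathcal D}\lesssim\frac1{kh},\qquad \|V_k\|_{\mathcal D}\lesssim1.\tag{8}
$$

**Proof.** Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables. Its mean and variance equal $k$, and
$$
U^k=\mathbb EP_{h\Gamma_k},\qquad V_k=\mathbb E\int_0^{h\Gamma_k}P_s\,\mathrm ds.
$$
For every $r>0$, Lemma 3.1 gives
$$
\|P_{hr}-P_{hk}\|\lesssim\frac{|r-k|}{k},\qquad \|P_{hr}-P_{hk}-h(r-k)P'_{hk}\|\lesssim\frac{(r-k)^2}{k^2}.
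$$
Here we use Taylor's formula for $r\ge k/2$ and bound the terms separately for $r<k/2$. The second inequality at $r=\Gamma_k$ bounds $U^k-P_{kh}$. The first, integrated from $k$ to $\Gamma_k$, bounds $V_k-\int_0^{kh}P_s\,\mathrm ds$. The triangle inequality completes (7).

Since $\mathbb E\Gamma_k^{-1/2}\le Ck^{-1/2}$, we have $\|U^k\|_{C^1}\lesssim(kh)^{-1/2}$, and hence $\|V_k\|_{C^1}\lesssim1$. For the difference in (8), write $U^{k+1}-U^k=U^j(U^{k+1-j}-U^{k-j})$ with $j=\lceil k/2\rceil$. Finally, (6) gives
$$
\tfrac h2\Delta U^k=U^k-U^{k-1}-hBU^k,\qquad \tfrac12\Delta V_k=U^k-1-BV_k,
$$
which proves the remaining bounds. ∎

### 3.2. Consistency of Euler trajectories with Laplace increments

For $0<\delta\le1$, one layer has transition operator
$$
Q_\delta\varphi(x)=\mathbb E\,\varphi\Big(x+\sigma\big(\delta a(x)+\sqrt\delta\,G\big)+H-\delta\widehat I(x)\Big).
$$
Here $G\sim\pi_{\mathrm L}$, and $H=\sum_jc(x,Y_j)$ is an independent sum over a Poisson$(\lambda\delta)$ number of independent marks with law $\rho$. Write $Q=Q_h$. The measures $Q_\delta(x,\cdot)$ are absolutely continuous, so applying $Q_\delta$ to an almost everywhere identity gives a pointwise identity.

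We first estimate the effect of the activation.

**Lemma 3.4.** *Let $|p|\le K$ and $\xi=hp+\sqrt hG$. Then $|\sigma(\xi)-\xi|\le|\xi|^3$, and for bounded Borel $\varphi$,*
$$
|\mathbb E(\sigma(\xi)-\xi)|\lesssim h^2,\qquad |\mathbb E\varphi(\sigma(\xi))-\mathbb E\varphi(\xi)|\lesssim h\|\varphi\|.\tag{9}
$$

**Proof.** Only $\sigma=\tanh$ needs attention. The function $\tanh y-y$ is odd and its derivative is bounded in absolute value by $y^2$. As in [1], this and the symmetry of $G$ give the first two assertions.

For the last one, consider a scalar $\eta\sim\mathcal N(m,s^2)$. Fix $\chi\in C^2(\mathbb R)$ equal to $\tanh$ on $[-1,1]$, with $\inf\chi'>0$ and $\chi''$ compactly supported. For $0\le\vartheta\le1$, put
$$
\chi_\vartheta(y)=y+\vartheta(\chi(y)-y),\qquad q_\vartheta(y)=\frac{\chi(y)-y}{\chi_\vartheta'(y)}.
$$
Then $|q_\vartheta(y)|\le C|y|^3$ and $|q_\vartheta'(y)|\le Cy^2$. For $\varphi\in C_b^1(\mathbb R)$, Gaussian integration by parts gives
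$$
\frac{\mathrm d}{\mathrm d\vartheta}\mathbb E\varphi(\chi_\vartheta(\eta))
=\mathbb E\Big[\varphi(\chi_\vartheta(\eta))\Big(q_\vartheta(\eta)\frac{\eta-m}{s^2}-q_\vartheta'(\eta)\Big)\Big].
$$
Also, $\mathbb P(\chi(\eta)\ne\tanh\eta)\le m^2+s^2$. The total variation distance between $\tanh\eta$ and $\eta$ is therefore at most $C(m^2+s^2+|m|^3/s)$.

Conditionally on the exponential variable $\Gamma_1$ in $G$, the coordinates of $\xi$ are independent Gaussians with $m=hp_i$ and $s^2=h\Gamma_1$. Sum the scalar bound over the coordinates and use $\mathbb E\Gamma_1^{-1/2}<\infty$. ∎

We test a layer on $(1-\frac h2\Delta)v$, a function that the Laplace increment maps exactly to $v$. Define the defect
$$
\mathcal Ev=Q\big(1-\tfrac h2\Delta\big)v-v-hBv,\qquad v\in\mathcal D.
$$

**Proposition 3.5.** *If $\|v\|_{\mathcal D}\le1$, then pointwise*
$$
|\mathcal Ev|\lesssim h^2\big(1+|\nabla^2S_hv|+|\nabla^2S_{h^2}v|\big).\tag{10}
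$$
*Consequently, for $v\in\mathcal D$, $0\le j\le N$ and $0<\delta\le1$,*
$$
\|U^j\mathcal Ev\|\lesssim h^2\big((j+1)h\big)^{-1/4}\|v\|_{\mathcal D},\qquad \|Q_\delta v-v\|\lesssim\delta\|v\|_{\mathcal D}.\tag{11}
$$

**Proof.** Fix $x$ and write
$$
w=(1-\tfrac h2\Delta)v,\qquad \xi=ha(x)+\sqrt hG,\qquad y=x-h\widehat I(x).
$$
Since $Rw=v$, we have $\mathcal Ev(x)=E_1+E_2$, where
$$
\begin{aligned}
E_1&=\mathbb Ev(x+h\beta(x)+H)-v(x)-hBv(x),\\
E_2&=\mathbb E\big[w(y+H+\sigma(\xi))-w(y+H+\xi)\big].
\end{aligned}
$$

There is exactly one jump with probability $\lambda h+O(h^2)$, and there are at least two with probability $O(h^2)$. As $v$ is bounded and Lipschitz,
$$
E_1=v(x+h\beta(x))-v(x)-h\beta(x)\cdot\nabla v(x)+O(h^2).
$$
By the gradient estimate in (4), replacing $v$ here by $S_{h^2}v$ costs $O(h^2)$. Taylor's formula and $\|\nabla^3S_{h^2}v\|\lesssim h^{-1}$ then give
$$
|E_1|\lesssim h^2\big(1+|\nabla^2S_{h^2}v(x)|\big).
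$$

For $E_2$, apply the second bound in (9) conditionally on the jumps. The event that a jump occurs contributes $O(h^2)$. On its complement, replace $w$ by $\widetilde v=S_hv$. Since $\|w-\widetilde v\|\lesssim h$, the same bound shows that this costs $O(h^2)$.

The segment from $y+\xi$ to $y+\sigma(\xi)$ lies within distance $\varrho=|\xi|+hK^2$ of $x$. Expanding $\nabla\widetilde v$ at $x$ gives
$$
\begin{aligned}
\big|\mathbb E[\widetilde v(y+\sigma(\xi))-\widetilde v(y+\xi)]\big|
&\le|\mathbb E(\sigma(\xi)-\xi)|+\mathbb E\Big[|\xi|^3\big(\varrho|\nabla^2\widetilde v(x)|+\varrho^2\|\nabla^3\widetilde v\|\big)\Big]\\
&\lesssim h^2\big(1+|\nabla^2\widetilde v(x)|\big).
\end{aligned}
$$
The last step uses (4), (9) and $\mathbb E\varrho^k\lesssim h^{k/2}$ for $k=4,5$. This proves (10).

For $j=0$, the first bound in (11) follows from (4) and (10). For $j\ge1$, use Lemma 3.2, the identity $U^j=\mathbb EP_{h\Gamma_j}$, and $\mathbb E\Gamma_j^{-1/4}\le Cj^{-1/4}$.

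Finally, the proof of (10) applies to any step $\delta\le1$. With $\mathcal E_\delta$ the corresponding defect,
$$
Q_\delta v-v=\mathcal E_\delta v+\delta Bv+\tfrac\delta2Q_\delta\Delta v,
$$
which gives the second bound. ∎

**Theorem 3.6.** *For $1\le n\le N$,*
$$
\|Q^n-U^n\|\lesssim\sqrt{h/n},\qquad \|Q^n-P_{nh}\|\lesssim\frac1n.\tag{12}
$$
*In particular, let $a$ be any bounded Borel drift and let the $G_k$ be independent with law $\pi_{\mathrm L}$. Then the scheme*
$$
\bar X_{k+1}=\bar X_k+ha(\bar X_k)+\sqrt h\,G_k
$$
*approximates the law at time $T$ of $\mathrm dX=a(X)\mathrm dt+\mathrm dW$ with total variation error $O(h)$, uniformly in the starting point.*

**Proof.** Insert (6) into the definition of $\mathcal E$. This gives the exact identity
$$
Q-U=(1-Q)\,hBU+\mathcal EU.
$$
The first term is too large to be summed in norm, but the factor $1-Q$ makes it telescope. Put $A_k=hBU^k$. For $Y\in\{Q,U\}$, define
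$$
\Xi_n(Y)=\sum_{k=1}^nY^{n-k}\big[(1-Y)A_k+\mathcal EU^k\big].
$$
Then
$$
Q^n-U^n=\sum_{k=1}^nQ^{n-k}(Q-U)U^{k-1}=\Xi_n(Q).
$$
For $1\le l\le n$, summation by parts gives
$$
\sum_{k=l}^nY^{n-k}(1-Y)A_k=A_n-Y^{n-l+1}A_l+\sum_{k=l}^{n-1}Y^{n-k}(A_k-A_{k+1}).\tag{13}
$$
By (8) and (11),
$$
\|A_k\|\lesssim\sqrt{h/k},\qquad \|A_k-A_{k+1}\|\lesssim\sqrt h\,k^{-3/2},\qquad \|\mathcal EU^k\|\lesssim h^{3/4}/k.\tag{14}
$$

*Step 1: replacing $Q$ by $U$.* Formula (13) with $l=1$ shows that $\Xi_n(Y)=\sum_{j=0}^nY^jD_j$, where the operators $D_j$ do not depend on $Y$. By (14),
$$
\sum_j\|D_j\|\lesssim\sqrt h+h^{3/4}\log(eN)\lesssim\sqrt h.
$$
Taking $Y=Q$ proves $\|Q^n-U^n\|\lesssim\sqrt h$ for every $n\le N$. Using this preliminary bound in the same representation, we get
$$
\|\Xi_n(Q)-\Xi_n(U)\|\le\sum_j\|Q^j-U^j\|\,\|D_j\|\lesssim h\lesssim\sqrt{h/n}.
$$
It remains to estimate $\Xi_n(U)$. Let $m=\lfloor n/2\rfloor$.

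*Step 2: the terms containing $A_k$.* For $k\le m$, (7) gives $\|U^{n-k}(1-U)\|\lesssim1/n$. These terms contribute
$$
O\Big(\frac1n\sum_{k\le m}\sqrt{h/k}\Big)=O\big(\sqrt{h/n}\big).
$$
The terms with $k>m$ satisfy the same bound, by (14) and (13) with $l=m+1$.

*Step 3: the terms containing $\mathcal E$.* By (8) and (11),
$$
\sum_{k>m}\|U^{n-k}\mathcal EU^k\|\lesssim\frac{h^2}{nh}\sum_{j=1}^n(jh)^{-1/4}\lesssim h(nh)^{-1/4}.
$$
If $m\ge1$, use $hU^k=V_k-V_{k-1}$, with $V_0=0$, to write
$$
h\sum_{k=1}^mU^{n-k}\mathcal EU^k=U^{n-m}\mathcal EV_m+\sum_{k=1}^{m-1}(U^{n-k}-U^{n-k-1})\mathcal EV_k.
$$
Since $\|V_k\|_{\mathcal D}\lesssim1$, the first term is $O(h^2(nh)^{-1/4})$. In each remaining term, factor $U^{\lfloor n/4\rfloor}$ to the right of the difference. Then (7) and (11) bound that term by $O(n^{-1}h^2(nh)^{-1/4})$.

Thus all the terms containing $\mathcal E$ contribute $O(h(nh)^{-1/4})$ to $\Xi_n(U)$. This is $O(\sqrt{h/n})$ because $nh\le T$, and the first bound in (12) follows. The second follows from (7) and $\sqrt{h/n}\le\sqrt T/n$. ∎

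### 3.3. The network and approximation in the weighted $L^2$ norm

We recall the architecture of [1]. For each $1\le m\le M$ and $0\le k<N$, it stores a vector $G_{m,k}$ and a finite list $\mathcal J_{m,k}\subset(0,h)\times\mathcal Z$ of timestamps and marks. It also stores $Z=(z^1,\dots,z^{M_z})$, which defines
$$
\widehat I(x)=\frac\lambda{M_z}\sum_{\ell=1}^{M_z}c(x,z^\ell).
$$
For an input $(t,x)$ with $t<T$, write
$$
T-t=\delta+nh,\qquad \delta=\delta(t)\in(0,h],\qquad n=n(t)\in\{0,\dots,N-1\}.
$$
Set $h_0=\delta$ and $h_k=h$ for $k\ge1$. Starting from $X_0^m=x$, compute for $0\le k\le n$
$$
X_{k+1}^m=X_k^m+\sigma\big(h_ka(X_k^m)+\sqrt{h_k}\,G_{m,k}\big)+\sum_{\substack{(\tau,Y)\in\mathcal J_{m,k}\\ \tau\le h_k}}c(X_k^m,Y)-h_k\widehat I(X_k^m).
$$
The output is
$$
\Phi(t,x)=\frac1M\sum_{m=1}^M\Big[g(X_{n+1}^m)+\sum_{k=0}^nh_kb(X_k^m)\Big],\qquad \Phi(T,\cdot)=g.
$$
If $J$ is the total length of the lists, the parameter counts of [1] are
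$$
P_{\rm train}=d(MN+J+M_z),\qquad P_{\rm all}=(d+1)(MN+J)+dM_z+M.
$$
As there, evaluations of $a,b,c,g$ are fixed operations and carry no parameters.

The network is *initialized with law $\pi$* if the $G_{m,k}$ have law $\pi$, the lists are Poisson processes of intensity $\mathrm d\tau\,\nu(\mathrm dz)$, the $z^\ell$ have law $\rho$, and all these objects are independent.

**Proposition 3.7.** *With initialization law $\pi_{\mathrm L}$, for all $t<T$ and $x\in\mathbb R^d$,*
$$
\big(\mathbb E|u(t,x)-\Phi(t,x)|^2\big)^{1/2}\lesssim\frac h{T-t}+\frac1{\sqrt M}+\frac1{\sqrt{M_z}}.\tag{15}
$$

**Proof.** Let $P^Z$, $B^Z$ and $u^Z$ be the objects associated with the drift $a-\widehat I$. The undecorated $P$, $B$ and $u$ again refer to $a-I$. The operators $Q$, $U$ and $V_n$ use $\widehat I$.

Given $Z$, the branch outputs are independent and bounded by $1+T$. This accounts for the term $M^{-1/2}$. Their conditional mean is
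$$
\mathbb E[\Phi(t,\cdot)\mid Z]=\delta b+Q_\delta F,\qquad F=Q^ng+h\sum_{k=0}^{n-1}Q^kb.
$$
Suppose $n\ge1$, and put $v=U^ng+V_nb$. Theorem 3.6 gives
$$
\Big\|h\sum_{k=0}^{n-1}Q^k-V_n\Big\|\lesssim h+h\sum_{k=1}^{n}\sqrt{h/k}\lesssim h,\tag{16}
$$
and therefore $\|F-v\|\lesssim1/n$. By (8) and (11), $\|Q_\delta v-v\|\lesssim1/n$. By (7) and Lemma 3.1, $\|v-u^Z(t,\cdot)\|\lesssim1/n$. Hence
$$
\big|\mathbb E[\Phi(t,x)\mid Z]-u^Z(t,x)\big|\lesssim\frac1n\le\frac{2h}{T-t}.
$$
If $n=0$, the bound $O(h/(T-t))$ is immediate because $h/(T-t)\ge1$.

It remains to compare $u^Z$ with $u$. Denote convolution in time by $*$. By (5), $P=S+P*BS$ and $P^Z=S+S*B^ZP^Z$. Thus
$$
P*B^ZP^Z=(P^Z-S)+P*B(P^Z-S)=P^Z-P+P*BP^Z,
$$
that is,
$$
P_s^Z\varphi-P_s\varphi=\int_0^sP_{s-r}\big[(I-\widehat I)\cdot\nabla P_r^Z\varphi\big]\mathrm dr.
$$
For $r\le T$ we have $\|\nabla P_r^Z\|\lesssim r^{-1/2}$, uniformly in $Z$. The kernel $P_{s-r}$ is deterministic, and $\mathbb E|I(y)-\widehat I(y)|^2\le K^4/M_z$ for every $y$. Minkowski's inequality and (3) now give
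$$
\big(\mathbb E|u^Z(t,x)-u(t,x)|^2\big)^{1/2}\lesssim M_z^{-1/2}.\qquad∎
$$

We can now state the upper bound on the size of the network.

**Theorem 3.8.** *Assume (A.1), (B.1), (C.1) and (F.1). There are a constant $C=C(T)$ and an absolute constant $r$ with the following property. For every $\varepsilon\in(0,1)$, one can choose $N,M,M_z$, depending only on $T,d,K,\varepsilon$, such that the network initialized with law $\pi_{\mathrm L}$ satisfies*
$$
\|u-\Phi\|_{L^2(\mu_f)}<\varepsilon,\qquad P_{\rm train}\le P_{\rm all}\le C(dK)^r\varepsilon^{-3}
$$
*with probability at least $1/2$.*

**Proof.** The output is jointly measurable in the input and the stored data. Integrating the square of (15) and using (F.1) gives
$$
\mathbb E\|u-\Phi\|_{L^2(\mu_f)}^2\lesssim N^{-2}+M^{-1}+M_z^{-1}.
$$
Choose $T\le N\lesssim\varepsilon^{-1}$ and $M=M_z\lesssim\varepsilon^{-2}$ so that this expectation is at most $\varepsilon^2/4$. We select a realization as in [1]. Since $\mathbb EJ=M\lambda T$, Markov's inequality shows that the events $\|u-\Phi\|_{L^2(\mu_f)}\ge\varepsilon$ and $J>4M\lambda T$ each have probability at most $1/4$. Outside them, both assertions hold. ∎

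**Remark 3.9.** If $\|g\|_{\mathcal D}\le K$, then $h/(T-t)$ in (15) can be replaced by $h$. Theorem 3.8 then holds for every probability density $f$.

To see this, put $g_1=\frac12\Delta g+B^Zg$ and $w=(1-\frac h2\Delta)g$. Then $Qw=w+hg_1+\mathcal Eg$, while (11) and (12) give $\sum_{k<n}\|Q^k\mathcal Eg\|\lesssim h$. Iterating and using (16), we find
$$
F=v+O(h),\qquad v=g+V_n(g_1+b),\qquad \|v\|_{\mathcal D}\lesssim1.
$$
Integrating the first identity in (5), applied to $\frac12\Delta g$, gives
$$
u^Z(t,\cdot)=g+\int_0^{T-t}P_s^Z(g_1+b)\,\mathrm ds.
$$
Now (7) and (11) bound the conditional bias by $O(h)$.

## 4. Test problems and lower bounds

In this section $d\ge1$ and a probability density $f$ on $[0,T]\times\mathbb R^d$ are fixed. All test problems have $c=0$ and $|a|,|b|,|g|\le1$.

### 4.1. First test problem: a Legendre sequence

The first bound holds for all values of the stored parameters, and hence after any training procedure.

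**Theorem 4.1.** *There is $\kappa>0$, depending only on $T$ and the time marginal of $f$, with the following property. For every $\varepsilon\in(0,1)$ there are data with $a=c=0$ and $|b|,|g|\le1$ such that every network with $\|u-\Phi\|_{L^2(\mu_f)}\le\varepsilon$ satisfies*
$$
M\ge\frac1{5\varepsilon^2},\qquad N\ge\frac\kappa\varepsilon,\qquad P_{\rm train}\ge\frac{\kappa d}{5\varepsilon^3}.
$$

**Proof.** Let $q$ be an odd prime, and let $\Psi(y)$ be the Legendre symbol of $\lfloor y\rfloor$ modulo $q$. This function has period $q$ and mean zero. The classical character sum $\sum_{j=0}^{q-1}\Psi(j)\Psi(j+l)$ equals $q-1$ if $q\mid l$, and $-1$ otherwise. The autocorrelation
$$
C_\Psi(y)=\frac1q\int_0^q\Psi(s)\Psi(s+y)\,\mathrm ds
$$
is linear between integers. Hence $C_\Psi\ge-1/q$ and $C_\Psi(0)=1-1/q$.

Take $b(x)=g(x)=\Psi(\omega x_1)$ with $\omega>0$. Every layer is a translation, so for any weights and any $t<T$,
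$$
\Phi(t,x)=\sum_i\alpha_i\Psi(\omega x_1+y_i),\qquad \alpha_i\ge0,\qquad \sum_i\alpha_i\le1+T,
$$
with $\alpha_i,y_i$ independent of $x$. The terminal evaluations supply $M$ coefficients equal to $1/M$. The first evaluations of $b$, common to all branches, together supply one coefficient equal to $\delta(t)$. The mean of $\Phi(t,\cdot)^2$ over one period in $x_1$ is therefore
$$
\sum_{i,j}\alpha_i\alpha_jC_\Psi(y_i-y_j)\ge\frac1M+\delta(t)^2-\frac{(1+T)^2}q.
$$
Let $f_\omega$ be the average of the translates of $f$ in $x_1$ over $[0,q/\omega]$. Integrating $\Phi^2$ against $f_\omega$ amounts to integrating its period mean against $f$. Consequently,
$$
\|\Phi\|_{L^2(\mu_f)}^2\ge\frac1M+\int\delta(t)^2\,\mathrm d\mu_f-(1+T)^2\Big(\frac1q+\|f-f_\omega\|_{L^1}\Big).
$$

For fixed $q$ and $\omega\to\infty$, we have $f_\omega\to f$ in $L^1$. Also $S_sg\to0$ uniformly for each $s>0$, since $\Psi$ is periodic with mean zero. Thus $\|u\|_{L^2(\mu_f)}\to0$. Choose $q$, and then $\omega$, so that the subtracted term is at most $\varepsilon^2$ and $\|u\|_{L^2(\mu_f)}\le\varepsilon$. These choices do not involve the network. An error of at most $\varepsilon$ now implies
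$$
\frac1M+\int\delta(t)^2\,\mathrm d\mu_f\le5\varepsilon^2.
$$

By absolute continuity, there is $\eta\in(0,1)$ such that every set of times of Lebesgue measure $\eta T$ has $\mu_f$-mass at most $1/2$. The set $\{t:\delta(t)\le\eta h\}$ has exactly this measure. The last integral is therefore at least $\eta^2h^2/2$. The result follows with $\kappa=\eta T/\sqrt{10}$, since $P_{\rm train}\ge dMN$. ∎

### 4.2. Second test problem: a drift oscillating on the scale of one step

For a probability measure $\pi$ on $\mathbb R^d$, define the worst-case bias
$$
\mathcal B_N(\pi)=\sup_{a,g}\|u-\mathbb E\Phi\|_{L^2(\mu_f)}.
$$
Here $b=c=0$, the network is initialized with law $\pi$, and the supremum runs over smooth $a,g$ with $|a|,|g|\le1$. This quantity does not depend on $M$ or $M_z$.

The next theorem assumes no moments, symmetry or density for the weights, and it lets their law depend on the depth.

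**Theorem 4.2.** *If $\sqrt N\,\mathcal B_N(\pi_N)\to0$ along a sequence $N\to\infty$, then $\pi_N$ converges weakly to $\pi_{\mathrm L}$ along that sequence. In particular,*
$$
\liminf_{N\to\infty}\sqrt N\,\mathcal B_N(\pi)>0\qquad\text{for every }\pi\ne\pi_{\mathrm L}.
$$

**Proof.** Fix $\theta\in\mathbb R^d\setminus\{0\}$. Constants in this proof may depend on $\theta$, $f$ and $T$, but not on $N$ or $\pi_N$. Set
$$
\Theta(x)=\frac{\theta\cdot x}{\sqrt h},\qquad a(x)=-\frac\theta{|\theta|}\sin\Theta(x).
$$

*Step 1: the exact solution.* Itô's formula shows that $\zeta_j(s)=\mathbb Ee^{ij\Theta(X_s)}$ satisfies
$$
\zeta_j'=-\frac{j^2|\theta|^2}{2h}\zeta_j+\frac{j|\theta|}{2\sqrt h}(\zeta_{j-1}-\zeta_{j+1}),\qquad \zeta_0=1.
$$
Since $|\zeta_j|\le1$, variation of constants gives
$$
|\zeta_2(s)|\le e^{-2|\theta|^2s/h}+\sqrt h/|\theta|.
$$
Insert this into the equation for $\zeta_1$ on $[s/2,s]$. For any fixed $s_0>0$, uniformly in $s\ge s_0$ and in the starting point, we obtain
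$$
\zeta_1(s)=\frac{\sqrt h}{|\theta|}+O(h),\qquad \zeta_2(s)=O(\sqrt h).\tag{17}
$$

*Step 2: two inputs one layer apart.* For $j=1,2$, let $\widehat\zeta_j(t,x)$ be the expected network output for $g=e^{ij\Theta}$. Let $e(t,x)$ be the sum of the absolute errors of these two expected outputs. Taking real and imaginary parts gives
$$
\|e\|_{L^2(\mu_f)}\le4\mathcal B_N(\pi_N)=o(\sqrt h).
$$
Choose $s_0>0$ with $\mu_f(t\le T-s_0)\ge3/4$. By continuity of translations in $L^1$, the function
$$
\min\{f(t,x),f(t-h,x)\}\,\mathbf 1_{\{h\le t\le T-s_0\}}
$$
has integral at least $1/2$ for small $h$. Integrating $e(t,x)^2+e(t-h,x)^2$ against it, we find a point $(t,x)$ with $h\le t\le T-s_0$ at which both errors are $o(\sqrt h)$. At this point, (17) gives
$$
\widehat\zeta_1(t,x)=\frac{\sqrt h}{|\theta|}+o(\sqrt h),\qquad \widehat\zeta_1(t-h,x)=\frac{\sqrt h}{|\theta|}+o(\sqrt h),\qquad \widehat\zeta_2(t,x)=o(1).\tag{18}
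$$

*Step 3: the additional layer.* We have $\delta(t-h)=\delta(t)$ and $n(t-h)=n(t)+1$. Thus the terminal state for input $(t-h,x)$ is obtained from that for $(t,x)$ by one further layer, with an independent weight $G\sim\pi_N$. Put
$$
\widetilde G=\frac{\sigma(\sqrt hG)}{\sqrt h},\qquad \gamma=\frac1{|\theta|^2}\sum_{l=1}^d\theta_l^2\,\sigma'(\sqrt hG_l)\in[0,1].
$$
Since $\sigma''$ is bounded, this layer changes the phase $\Theta$ to
$$
\Theta+\theta\cdot\widetilde G-\sqrt h\,|\theta|\,\gamma\sin\Theta+O(h^{3/2}),
$$
with a deterministic bound on the remainder. Define
$$
\phi_N(\theta)=\mathbb Ee^{i\theta\cdot\widetilde G},\qquad \psi_N(\theta)=\mathbb E\big[\gamma e^{i\theta\cdot\widetilde G}\big].
$$
Using $-ie^{i\Theta}\sin\Theta=(1-e^{2i\Theta})/2$, we get
$$
\widehat\zeta_1(t-h,x)=\phi_N(\theta)\widehat\zeta_1(t,x)+\frac{\sqrt h\,|\theta|}2\,\psi_N(\theta)\big(1-\widehat\zeta_2(t,x)\big)+O(h).
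$$
Substitution of (18) yields, for every $\theta\neq0$,
$$
1-\phi_N(\theta)-\tfrac12|\theta|^2\psi_N(\theta)\longrightarrow0.\tag{19}
$$

*Step 4: identification of the law.* Since $|\psi_N|\le1$, (19) implies $\limsup_N|1-\phi_N(\theta)|\le|\theta|^2/2$. Let $\mathbf e_l$ be the $l$th coordinate vector. The truncation inequality for characteristic functions and Fatou's lemma give, for every $r>0$,
$$
\limsup_N\mathbb P\big(|\widetilde G_l|>2/r\big)\le\limsup_N\frac1r\int_{-r}^r|1-\phi_N(s\mathbf e_l)|\,\mathrm ds\le\frac{r^2}3.
$$
So the laws of $\widetilde G$ are tight. Because $G=h^{-1/2}\sigma^{-1}(\sqrt h\,\widetilde G)$, it follows that $G-\widetilde G\to0$ and $\gamma\to1$ in probability. Hence $\psi_N-\phi_N\to0$, and (19) becomes
$$
\phi_N(\theta)\longrightarrow\big(1+|\theta|^2/2\big)^{-1}.
$$
Lévy's continuity theorem completes the proof. ∎

For $d\ge2$, the theorem also excludes vectors with independent Laplace coordinates. The coordinates must share one exponential variance.

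**Corollary 4.3.** *Let $\pi\ne\pi_{\mathrm L}$. There is $\kappa'>0$, depending on $\pi,f,T$, such that the following holds for all sufficiently small $\varepsilon$. Suppose that, for all data with $c=0$ and $|a|,|b|,|g|\le1$, the network of sizes $N,M,M_z$ initialized with law $\pi$ has $L^2(\mu_f)$ error at most $\varepsilon$ with probability at least $1/2$. Then*
$$
P_{\rm train}\ge\kappa'\varepsilon^{-4}.
$$

**Proof.** Theorem 4.1 gives $M\ge1/(5\varepsilon^2)$ and $N\ge\kappa/\varepsilon$. If $b=c=0$, then $\mathbb E\|\Phi-\mathbb E\Phi\|_{L^2(\mu_f)}^2\le1/M$. With probability at least $3/4$, the network is therefore within $2/\sqrt M$ of its mean. This event meets the event in the hypothesis, so
$$
\mathcal B_N(\pi)\le\varepsilon+2/\sqrt M\le6\varepsilon.
$$
For small $\varepsilon$ the depth $N$ is large, and Theorem 4.2 bounds $N$ below by a positive multiple of $\varepsilon^{-2}$. Now use $P_{\rm train}\ge dMN$. ∎

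## 5. Conclusions

For bounded measurable, time-independent coefficients, and weights $\mu_f$ satisfying (F.1), the worst-case size of the Euler–Monte Carlo network has exact order $\varepsilon^{-3}$. The constant in the upper bound is polynomial in the dimension. This order is reached without training, by multiplying each stored Gaussian vector by the square root of an independent exponential variable. No other fixed initialization law reaches it. The same change raises the worst-case total variation order of the ordinary Euler scheme from $1/2$ to $1$.

The lower bounds concern this architecture and are worst-case statements, with test problems that depend on the accuracy or the depth. The upper bounds need no continuity of the coefficients, but they do not cover the time-dependent or linearly growing coefficients allowed in [1].
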